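# When the Posterior Certifies the Wald Test: Finite Sample Theory without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the size of the Wald test based on the posterior mean and variance is bounded in finite samples, using only properties of the observed likelihood and posterior. Nothing is assumed about smoothness, moments, identification or the prior. First, for independent observations, consider the event that the posterior looks Gaussian, no observation is influential, and a true null with $p$ restrictions is rejected at threshold $c$. Its probability is at most $P(\chi^2_{\max(p,2)}>c)$, plus an error polynomial in the tolerance of the checks. This bound is sharp. Hence the usual threshold is valid for two or more restrictions, while a nominal 5% test of one restriction has worst-case size 14.65%. Second, checking the information equality restores the usual threshold for one restriction. Third, for dependent observations these checks give no protection. One more check, based on a training sample, restores the $\chi^2_p$ bound under arbitrary dependence and for any number of nuisance parameters. Finally, regular models pass all the checks with probability tending to one.

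## 1 Introduction

Latent variable models in economics and finance are usually estimated by Markov chain Monte Carlo (MCMC), and it is natural to test hypotheses with the same output. Bayes factors are awkward for this purpose, since they are undefined under improper priors and subject to the Jeffreys–Lindley paradox. Li, Zeng and Yu (2014) and Li, Liu and Yu (2015) therefore developed posterior versions of the likelihood ratio and score tests. Li, Liu, Yu and Zeng (2018, LLYZ hereafter) developed a Wald version, which needs only the posterior mean and variance; see also Liu et al. (2022).

The $\chi^2$ threshold of LLYZ rests on conditions on the sampling distribution of the likelihood at the unknown true parameter. Latent variable models can violate these conditions through weak identification, boundaries or near unit roots. In practice, the user inspects the posterior and trusts the threshold if the posterior looks Gaussian. This paper determines what such an inspection guarantees.

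The view that a quadratic log-likelihood justifies normal theory is old; see Sprott (1973). The closest rigorous results are those of Le Cam (1986) and Geyer (2013). They derive normality from a quadratic log-likelihood whose Hessian is nonrandom, or has a law free of the parameter. However, this property concerns all possible samples and cannot be read from one. In a unit root autoregression, the posterior can be exactly Gaussian while the Wald statistic is not $\chi^2$ (Sims and Uhlig, 1991).

Spokoiny (2012) and Anastasiou and Reinert (2020) gave finite sample bounds, but these involve population quantities. Dehaene (2019) gave a computable bound on the distance between the posterior and a Gaussian, which does not address size. Koop, Pesaran and Smith (2013) and Andrews and Mikusheva (2015) discussed diagnostics for weak identification, and Andrews (2018) obtained an asymptotic guarantee for a two-step procedure in that setting. The test of Wasserman, Ramdas and Balakrishnan (2020) needs no regularity conditions, but it uses a different and conservative statistic.

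We obtain size bounds for the Wald test that hold for every model and every null parameter, with all conditions placed on the observed sample. To our knowledge they are the first of this kind. The main difficulty is that the posterior variance is random. The data choose the scale at which the likelihood is inspected, and a model could exploit this as optional stopping does. We show that independent observations of small influence cannot do so. The only distortion that remains comes from rare events that failed to occur, and it can inflate the size only when $p=1$.

Section 2 gives the setting. Section 3 treats independent observations and Section 4 dependent ones. Section 5 gives the least favorable models and treats regular models. Section 6 concludes. All proofs are in the Appendix.

## 2 Bayesian analysis of the observed likelihood

Let $y_1,\dots,y_n$ be the observations and $\vartheta=(\theta',\psi')'\in\Theta\subset\mathbb R^d$ the parameter, where $\theta$ has dimension $p$. After the latent variables are integrated out, $y_t$ has a conditional density $f_t(\vartheta)=f_t(y_t\mid y_1,\dots,y_{t-1},\vartheta)$. Write $g_t=\log f_t$ and $\ell=\sum_t g_t$.

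The observations are called *independent* if no $f_t$ depends on the past. They need not be identically distributed, and each may be a whole cluster. We assume that the data come from some $P_\vartheta$ in the model. The spaces are standard Borel and the densities jointly Borel, so the events below are universally measurable.

The prior $\pi$ may be improper. Let $\bar\vartheta$ and $V$ be the posterior mean and covariance, and put $\|u\|_V^2=u'V^{-1}u$.

Fix a tolerance $0<\epsilon\le1/2$ and a training size $0\le k<n$. Let $\pi_k$ be the posterior given the first $k$ observations. For a proper prior one may take $k=0$. Define
$$
S=\Big\{\vartheta:\prod_{t>k}f_t(\vartheta)\ge\epsilon\int\prod_{t>k}f_t\,d\pi_k\Big\},\qquad
\Omega=\{\vartheta+u:\vartheta\in S,\ \|u\|_V\le1/\epsilon\}.
$$
Thus $S$ contains the points whose posterior density is multiplied by at least $\epsilon$ when the last $n-k$ observations are added. The set $\Omega$ adds a margin of $1/\epsilon$ posterior standard deviations. Markov's inequality, conditional on the training sample, gives
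$$
P_\vartheta(\pi_k\text{ is proper},\ \vartheta\notin S)\le\epsilon. \tag{1}
$$
This is the familiar mixture bound; see Wasserman et al. (2020).

## 3 Hypothesis Testing from the Observed Posterior

### 3.1 Three checks for a point null hypothesis

For $H_0:\theta=\theta_0$, the statistic of LLYZ equals $p+W$, where
$$
W=(\bar\theta-\theta_0)'V_{\theta\theta}^{-1}(\bar\theta-\theta_0).
$$
General linear restrictions reduce to this case by a change of coordinates.

Write $\operatorname{osc}h=\sup_\Omega h-\inf_\Omega h$. Each check below includes the requirements that $\pi_k$ and the posterior are proper, $V$ is finite and positive definite, $\Omega\subset\Theta$, and every $g_t$ is finite on $\Omega$.

**C1 (shape).** $\operatorname{osc}\{\ell(\vartheta)+\tfrac12\|\vartheta-\bar\vartheta\|_V^2\}\le\epsilon$.

**C2 (influence).** $\operatorname{osc}g_t\le\epsilon$ for every $t$.

**C3 (information).** For all $\vartheta_1,\vartheta_2\in\Omega$,
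$$
\Big|\sum_{t>k}\{g_t(\vartheta_1)-g_t(\vartheta_2)\}^2-\|\vartheta_1-\vartheta_2\|_V^2\Big|\le\epsilon .
$$

**Remark 3.1.** Under a flat prior, C1 says that the posterior density is nearly proportional to the $N(\bar\vartheta,V)$ density on $\Omega$. For independent data, C2 says that deleting one observation hardly changes its shape there. C3 is a derivative-free version of the information matrix comparison of White (1982). Posterior averages alone could not replace these checks. Under a continuous prior, $P_\vartheta$ can be redefined at a null point without changing the posterior distribution.

### 3.2 Finite sample theory for independent observations

**Theorem 3.1.** *There are absolute constants $C,\gamma>0$ such that the following holds for every model with independent observations, every prior, all $n,k,\epsilon$, and every $\vartheta$ satisfying $H_0$.*

*(a) For every $c\ge0$,*
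$$
P_\vartheta\{\text{C1 and C2 hold},\ W>c\}\le P\big(\chi^2_{\max(p,2)}>c\big)+Cd\,\epsilon^\gamma .
$$

*(b) For every interval $\mathcal I$,*
$$
P_\vartheta\{\text{C1–C3 hold},\ W\in\mathcal I\}\le P(\chi^2_p\in\mathcal I)+Cd\,\epsilon^\gamma .
$$

**Remark 3.2.** The theorem bounds the size of the rule that rejects only when the checks hold and $W>c$. It does not require the checks to hold with high probability. By inversion, it also bounds the probability that the checks hold and the posterior ellipsoid misses the true $\theta$.

**Remark 3.3.** For $p=1$, the leading term in (a) is $e^{-c/2}$, and Section 5 shows that it is attained. Without C3, a 5% test therefore needs 2.45 posterior standard deviations instead of 1.96. The same expression is the minimum Bayes factor of Edwards, Lindman and Savage (1963). Here it is an exact worst-case rejection probability.

The Bernstein–von Mises theorem is usually combined with a separate central limit theorem to obtain frequentist validity. The next result shows that a stable Gaussian shape suffices.

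**Corollary 3.2.** *Take any sequence of models with independent observations and true null hypotheses, with $p$ fixed and $d\epsilon^\gamma\to0$. If C1 and C2 hold with probability tending to one, then $\limsup P(W>c)\le P(\chi^2_p>c)$, also for $p=1$. If C3 does as well, then $W$ converges in distribution to $\chi^2_p$.*

## 4 The Extension to Dependent Observations

Under dependence, the amount of information can react to earlier observations. We therefore check that it could have been forecast. Let $\tilde V$ be a positive definite matrix computed from the first $k$ observations. A natural choice is $k/n$ times the covariance of $\pi_k$, which is related to the learning rate diagnostic of Koop et al. (2013).

**C4 (forecast).** $\operatorname{osc}\sum_{t\le k}g_t\le\epsilon$ and $\operatorname{osc}\{\|\vartheta-\bar\vartheta\|_{\tilde V}^2-\|\vartheta-\bar\vartheta\|_V^2\}\le\epsilon$.

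With a forecast, only $2p+1$ likelihood evaluations are needed at each null point. Put
$$
D=\tilde V_{\vartheta\theta}\tilde V_{\theta\theta}^{-1/2},\qquad \Delta=\tilde V_{\theta\theta}^{-1/2}(\bar\theta-\theta_0),\qquad M=\epsilon^{-1/4},
$$
where $\tilde V_{\vartheta\theta}$ consists of the first $p$ columns of $\tilde V$. For a null point $\vartheta$, let $X_t(v)=g_t(\vartheta+Dv)-g_t(\vartheta)$. Let $\mathcal A(\vartheta)$ be the event that, for all $v,w\in\{0,\pm Me_1,\dots,\pm Me_p\}$,
$$
\max_{t>k}|X_t(v)|\le\epsilon,\qquad \Big|\sum_{t>k}X_t(v)-v'\Delta+\tfrac12|v|^2\Big|\le3\epsilon,
$$
$$
\Big|\sum_{t>k}\{X_t(v)-X_t(w)\}^2-|v-w|^2\Big|\le3\epsilon,\qquad \big||\Delta|^2-W\big|\le\epsilon W .
$$

**Theorem 4.1.** *There is a constant $C_p$, depending only on $p$, such that for every model, prior, $n,k,\epsilon,\tilde V$, null point $\vartheta$ and interval $\mathcal I$,*
$$
P_\vartheta\{\mathcal A(\vartheta),\ W\in\mathcal I\}\le P(\chi^2_p\in\mathcal I)+C_p\epsilon^{1/4}.
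$$
*The same bound holds for $P_\vartheta\{\text{C1–C4 hold},\ W\in\mathcal I\}$.*

**Remark 4.1.** The error does not depend on the number of nuisance parameters. The event $\mathcal A(\vartheta)$ involves only $p$ directions, and the posterior may be far from Gaussian in the others.

For a simple null, $\mathcal A(\vartheta)$ is checked directly. For a composite null, it may be checked at posterior draws, with the following simulation error.

**Corollary 4.2.** *Let $\pi^0$ be a proper prior on the null set, and let $\vartheta^{(1)},\dots,\vartheta^{(J)}$ be independent draws from its posterior. Suppose $\pi^0$ gives mass $\omega>0$ to the parameters whose data distribution is within $\epsilon$ of $P_\vartheta$ in total variation. Then*
$$
P_\vartheta\{\mathcal A(\vartheta^{(j)})\text{ for all }j,\ W\in\mathcal I\}\le P(\chi^2_p\in\mathcal I)+C_p\epsilon^{1/4}+\epsilon+\frac1{\omega(J+1)} .
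$$

## 5 Illustrations

### 5.1 Least favorable models

**Theorem 5.1.** *Fix $p$, $d$ and $c>0$. Take the supremum of $P_\vartheta\{\text{the checks hold},\ W>c\}$ over all models of the stated kind, priors, $n,k,\tilde V$ and true null hypotheses. Its limit as $\epsilon\to0$ is as follows.*

| Observations | Checks | Worst-case size |
|---|---|---|
| independent | C1 | $1$ |
| independent | C1, C2 | $P(\chi^2_{\max(p,2)}>c)$ |
| independent | C1–C3 | $P(\chi^2_p>c)$ |
| arbitrary | C1–C3 | $1$ |
| arbitrary | C1–C4 | $P(\chi^2_p>c)$ |

**Remark 5.1.** The exception at $p=1$ arises in an analytic i.i.d. model. Let $y_t$ be Poisson with mean $\theta^2/2$, and test $\theta=\sqrt{c/n}$. With null probability $e^{-c/2}$, all counts are zero. The likelihood is then exactly $e^{-n\theta^2/2}$, no observation stands out, and the true value lies $\sqrt c$ standard deviations from the center.

### 5.2 Regular models

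The following conditions are of the usual kind. They are used only to show that the checks can be passed.

**Assumption 1.** For a fixed model and true value $\vartheta_0$, there are a ball $B_0\subset\Theta$ around $\vartheta_0$, a number $a>0$ and a positive definite matrix $\mathcal H$ with these properties.

(i) On $B_0$, the prior has a positive Lipschitz density, and $g_t$ has three continuous derivatives bounded by $G_t$, where $\sup_tEG_t^{2+a}<\infty$.

(ii) At $\vartheta_0$, $\nabla\ell=O_P(\sqrt n)$, and both $n^{-1}\sum_t\nabla g_t\nabla g_t'$ and $-n^{-1}\nabla^2\ell$ equal $\mathcal H+O_P(n^{-a})$.

(iii) For each $r>0$, with probability tending to one,
$$
\sup_{|\vartheta-\vartheta_0|>r}\ \sum_{\sqrt n<t\le n}\{g_t(\vartheta)-g_t(\vartheta_0)\}\le-n^a,\qquad
\int_{|\vartheta-\vartheta_0|>r}(1+|\vartheta|^2)e^{\ell(\vartheta)-\ell(\vartheta_0)}d\pi\le e^{-n^a}.
$$

**Proposition 5.2.** *Under Assumption 1, take $k=\lfloor\sqrt n\rfloor$, $\epsilon=1/\log n$, and $\tilde V$ equal to $k/n$ times the covariance of $\pi_k$. Then C1–C4 hold with probability tending to one.*

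The same is then true under contiguous alternatives, so the checks cost no local asymptotic power.

## 6 Conclusion

The regularity conditions behind the posterior Wald test can be replaced by properties of the observed sample. For independent data, Gaussian shape and small influence give the exact worst-case law $\chi^2_{\max(p,2)}$. The information check reduces this to $\chi^2_p$, and a forecast of the posterior variance extends that bound to arbitrary dependence.

The results have limits. They assume correct specification, and they bound a joint probability, not one conditional on passing the checks. The checks require the contributions $g_t$, which the statistic itself does not. The leading terms are sharp, but the error terms are not optimized and give no numerical guidance at moderate $\epsilon$.

## 7 Appendix

Throughout, $Z$ is a standard normal vector, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $g_t=-\infty$ outside $\Theta$.

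### 7.1 Two lemmas

**Lemma 7.1.** *Let $Y$ be a sum of independent variables, each bounded by $b$ in absolute value. If $P(|Y|\le b)\ge\delta$, then $\|Y\|_2\le Cb\delta^{-3/2}$.*

*Proof.* Let $\sigma^2=\operatorname{Var}Y$. If $\sigma>0$, the Berry–Esseen inequality gives $\delta\le Cb/\sigma$. Chebyshev's inequality gives $|EY|\le b+\sigma\delta^{-1/2}$. ∎

Now let the observations be independent, and translate the true parameter to $0$. In Sections 7.1–7.3 write
$$
X_t(u)=g_t(u)-g_t(0),\quad L=\sum_tX_t,\quad H=V^{-1},\quad s=H\bar\vartheta,\quad \nu(u)=\max\{|s'u|,(u'Hu)^{1/2}\}.
$$
For nonrandom $u$ we have $Ee^{X_t(u)}\le1$. Hence, for every $b>0$,
$$
E\big[(e^{X_t(u)}-1)\,1\{|X_t(u)|\le b\}\big]\le P(|X_t(u)|>b). \tag{2}
$$
Let $\mathcal C$ be any event on which C1 and C2 hold and $0\in S$. On $\mathcal C$, the function $\nu$ is a norm, and
$$
|L(u)-s'u+\tfrac12u'Hu|\le\epsilon,\qquad \max_t|X_t(u)|\le\epsilon\qquad\text{whenever }u'Hu\le\epsilon^{-2}. \tag{3}
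$$

The next lemma says that the data cannot choose between very different scales. Its resampling argument is in the spirit of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013).

**Lemma 7.2.** *There is an absolute $C_0\ge2$ with the following property. Let $0<\delta<1/2$ and $K=C_0\delta^{-7}\le1/\epsilon$. For any nonrandom $u$, the events $\mathcal G=\mathcal C\cap\{\nu(u)\ge K\}$ and $\mathcal F=\mathcal C\cap\{\nu(u)\le1\}$ cannot both have probability greater than $\delta$.*

*Proof.* Suppose they do. Take $r=\lceil2\delta^{-2}\rceil$ independent copies $y^1,\dots,y^r$ of the sample. Form a sample $z$ by taking each coordinate from an independently and uniformly chosen copy. Then $z$ has the original law.

The probability that no copy lies in $\mathcal G$ is at most $(1-\delta)^r\le\delta/2$. By symmetry,
$$
P(z\in\mathcal F,\ y^1\in\mathcal G)>\delta':=\delta/(2r).
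$$
Fix a value $y^1\in\mathcal G$ with $P(z\in\mathcal F\mid y^1)>\delta'$, and condition on it. The $z_t$ are now independent. Each equals $y_t^1$ with probability $1/r$ and is a fresh observation otherwise.

Put $v=\pm Ku/\nu(u;y^1)$, with the sign chosen so that $s(y^1)'v\le0$. By (3), $L(v;y^1)\le-K/2$ and $\max_t|X_t(v;y^1_t)|\le1$. If $z\in\mathcal F$, then $\nu(v;z)\le1$, so $|L(v;z)|\le2$ and $\max_t|X_t(v;z_t)|\le1$. By independence,
$$
\kappa:=\sum_tP(|X_t(v;z_t)|>1)\le\log(1/\delta').
$$

Let $Y=\sum_tX_t(v;z_t)1\{|X_t(v;z_t)|\le1\}$. By (2) and $x\le e^x-1$, we have $EY\le-K/(2r)+\kappa$. Since $P(|Y|\le2)>\delta'$, Lemma 7.1 gives $|EY|\le C\delta'^{-3/2}$. Therefore $K\le Cr\delta'^{-3/2}\le C\delta^{-13/2}$, which is false if $C_0$ is large. ∎

### 7.2 The main estimate

Write $B^\eta$ for the open $\eta$-neighborhood of a set $B$, and $\chi_p=(\chi_p^2)^{1/2}$.

**Proposition 7.3.** *There are absolute $C,\gamma>0$ such that, with $\eta=Cd\epsilon^\gamma$, the following holds in the setting of Theorem 3.1. There is a nonrandom $a\ge0$ such that, for all real $x$ and Borel $B\subset\mathbb R$,*
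$$
P\{\text{C1, C2},\ \sqrt W>x+\eta\}\le e^{-a^2/2}P\big\{(a^2+\chi^2_p)^{1/2}>x\big\}+\eta, \tag{4}
$$
$$
P\{\text{C1–C3},\ \sqrt W\in B\}\le P(\chi_p\in B^\eta)+\eta . \tag{5}
$$

*Proof.* Suppose that for every integer $l$ there is a counterexample with $C=l$ and $\gamma=1/l$. Pass to a subsequence along which the same assertion fails. Necessarily $\eta<1$. Hence $\epsilon\to0$, and $d$ and $1/\eta$ are at most $\epsilon^{-o(1)}$. We show that the assertion holds for large $l$.

Write $x\lesssim y$ if $|x|\le\epsilon^{-o(1)}y$, uniformly in the vectors involved. Any fixed polynomial in $d$ and $1/\eta$ is $\lesssim1$.

Let $\mathcal C$ be the event that $0\in S$ and the checks in the assertion hold. Put $\delta=\eta/(20d)$ and $K=C_0\delta^{-7}\lesssim1$. By (1), we may assume $P(\mathcal C)>\eta/2=10d\delta$.

*Step 1: a nonrandom coordinate system.* Let $m(u)$ be the smallest median of $\nu(u)$ given $\mathcal C$. It is absolutely homogeneous. Since $\nu$ is a random norm, $m$ is bounded above and away from zero on the unit sphere.

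Choose $u_1,\dots,u_d$ with $m(u_j)\le1$ whose absolute determinant is at least half the supremum over such choices. Change coordinates linearly so that $u_j=e_j$. Replacing $e_j$ by $v/m(v)$ in the determinant shows that $m(v)\ge|v|_\infty/2$.

Lemma 7.2, applied to $e_j$ and to $Kv/m(v)$, now gives
$$
P\{\mathcal C,\ \nu(e_j)\ge K\}\le\delta,\qquad P\{\mathcal C,\ \nu(v)\le|v|_\infty/(2K)\}\le\delta\quad(v\ne0). \tag{6}
$$
Let $\mathcal C'=\mathcal C\cap\{\max_j\nu(e_j)<K\}$, so that $P(\mathcal C\setminus\mathcal C')\le d\delta$. On $\mathcal C'$ we have $|s|,\|H\|\lesssim1$, and (3) applies to every $|v|\le\epsilon^{-1/2}$.

*Step 2: the curvature is nearly nonrandom.* For $|v|\le\epsilon^{-1/2}$ put
$$
\xi_t(v)=X_t(v)1\{|X_t(v)|\le\epsilon\},\quad Y(v)=\sum_t\xi_t(v),\quad Q(v)=\sum_tE\xi_t(v)^2,\quad\kappa(v)=\sum_tP(|X_t(v)|>\epsilon).
$$
The event $G(v)=\{\max_t|X_t(v)|\le\epsilon\}$ contains $\mathcal C'$ and has probability at most $e^{-\kappa(v)}$. Hence $\kappa(v)\lesssim1$. Since $e^x-1\ge x+(1-\epsilon)x^2/2$ for $|x|\le\epsilon$, inequality (2) gives
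$$
EY(v)+\tfrac12(1-\epsilon)Q(v)\le\kappa(v). \tag{7}
$$

Define
$$
\hat s_j=\tfrac12\{Y(e_j)-Y(-e_j)\},\qquad\hat H_{ij}=Y(e_i)+Y(e_j)-Y(e_i+e_j).
$$
Each is a sum of independent terms bounded by $3\epsilon$. On $\mathcal C'$, each is within $3\epsilon$ of the corresponding entry of $s$ or $H$. Lemma 7.1 gives $\|\hat s\|_2,\|\hat H\|_2\lesssim1$. It also gives
$$
\|Y(v)-\hat s'v+\tfrac12v'\hat Hv\|_2\lesssim\epsilon(1+|v|)^2, \tag{8}
$$
because the summands of this remainder, and its value on $\mathcal C'$, are $\lesssim\epsilon(1+|v|)^2$.

Let $b=E\hat s$, $\Sigma=\operatorname{Var}\hat s$ and $H_*=E\hat H$. By (7) and (8),
$$
\operatorname{Var}Y(v)\le Q(v)\lesssim(1+|v|)^2 .
$$
At $|v|=\epsilon^{-1/2}$, (8) then shows that $v'\hat Hv$ has standard deviation $\lesssim|v|$. Dividing by $|v|^2$ and polarizing, we get $\|\hat H-H_*\|_2\lesssim\epsilon^{1/2}$. Removing probability at most $\delta$ from $\mathcal C'$ leaves an event $\mathcal C''$ on which $\|H-H_*\|\lesssim\epsilon^{1/2}$.

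For $|v|\le\epsilon^{-1/8}$, it follows that $\|Y(v)-\hat s'v+\frac12v'H_*v\|_2\lesssim\epsilon^{1/4}$, and so
$$
|\operatorname{Var}Y(v)-v'\Sigma v|\lesssim\epsilon^{1/8}. \tag{9}
$$
Thus (7) yields, for these $v$,
$$
b'v-\tfrac12v'(H_*-\Sigma)v\le\kappa(v)+\epsilon^{1/9}. \tag{10}
$$

*Step 3: the curvature is not degenerate.* For a unit vector $w$, put $\lambda=\max(w'H_*w,\epsilon^{1/4})^{-1/2}$. Applying (10) at $\pm\lambda w$ gives
$$
\lambda|b'w|+\tfrac12\lambda^2w'\Sigma w\lesssim1,
$$
so $\|\hat s'w\|_2\lesssim1/\lambda$. Also $w'Hw\le2\lambda^{-2}$ on $\mathcal C''$. Hence $\nu(w)\lesssim1/\lambda$ on $\mathcal C''$, outside a set of probability at most $\delta$.

Since $P(\mathcal C'')>2\delta$, comparison with (6) gives $\lambda\lesssim1$. Therefore $H_*$ is positive definite and $\|H_*^{-1}\|\lesssim1$.

Change coordinates again so that $H_*=I$, transforming $\hat s$, $b$ and $\Sigma$ accordingly. The preceding estimates persist, with (9) and (10) valid for $|v|\le\rho:=\epsilon^{-1/9}$.

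*Step 4: a biased score requires a loss of probability.* Averaging (10) at $\pm v$ with $|v|=\rho$ gives $\Sigma\preceq(1+\epsilon^{1/5})I$. Put
$$
\Sigma_0=\Sigma/(1+\epsilon^{1/5}),\qquad A=I-\Sigma_0\succeq0 .
$$
Inequality (10) remains true with $\Sigma_0$ in place of $\Sigma$.

Let $v_*$ maximize $b'v-\frac12v'Av$ over $|v|\le\rho$. Then $b=Av_*+\mu v_*$, where $\mu\ge0$, and $\mu=0$ unless $|v_*|=\rho$. With $\mathbf a=A^{1/2}v_*$ and $a=|\mathbf a|$, the maximum equals $a^2/2+\mu|v_*|^2$. By (10),
$$
a^2/2\le\kappa(v_*)+\epsilon^{1/9},\qquad|b-A^{1/2}\mathbf a|\lesssim\epsilon^{1/9}.
$$
In particular, $G=G(v_*)$ contains $\mathcal C''$ and satisfies
$$
P(G)\le\exp(-a^2/2+\epsilon^{1/9}). \tag{11}
$$

*Step 5: normal approximation given $G$.* Put $\zeta=A^{1/2}\mathbf a+\Sigma_0^{1/2}Z$. We claim that, for every 1-Lipschitz function $F$,
$$
|E[F(\hat s)\mid G]-EF(\zeta)|\lesssim\epsilon^{1/9}. \tag{12}
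$$
The event $G$ is a product event. The conditional and unconditional samples can therefore be coupled so that they differ in at most $\kappa(v_*)$ coordinates on average. This changes $\hat s$ by $\lesssim\epsilon$ in mean.

Unconditionally, the third absolute moments of the centered summands of $\hat s$ add up to $\lesssim\epsilon\operatorname{tr}\Sigma\lesssim\epsilon$. Smoothing $F$ with $N(0,\sigma^2I)$ changes it by at most $\sigma\sqrt d$ and bounds its third derivatives by $C\sigma^{-2}$. Lindeberg's replacement argument with $\sigma=\epsilon^{1/3}$ gives
$$
|EF(\hat s)-EF(b+\Sigma^{1/2}Z)|\lesssim\epsilon^{1/3}.
$$
Step 4 now gives (12).

*Step 6: the Wald statistic.* In the present coordinates the null is $R\vartheta=0$, for a nonrandom $p\times d$ matrix $R$. Since $W$ depends only on the row space of $R$, we may take $RR'=I$. Then
$$
\sqrt W=|(RH^{-1}R')^{-1/2}RH^{-1}s|,
$$
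so $|\sqrt W-|R\hat s||\lesssim\epsilon^{1/2}$ on $\mathcal C''$. Apply (12) to a cutoff with Lipschitz constant $2/\eta$, and use (11). Uniformly in $B$,
$$
P\{\mathcal C'',\ \sqrt W\in B\}\le e^{-a^2/2}P(|R\zeta|\in B^\eta)+\epsilon^{1/10}. \tag{13}
$$

The matrix $(RA^{1/2},\,R\Sigma_0^{1/2})$ has orthonormal rows. Let $\Pi$ be the orthogonal projection onto a $p$-dimensional space containing the row space of $R\Sigma_0^{1/2}$. Then
$$
|R\zeta|^2=|RA^{1/2}\mathbf a+R\Sigma_0^{1/2}\Pi Z|^2\le a^2+|\Pi Z|^2,\qquad|\Pi Z|^2\sim\chi^2_p .
$$
The probability discarded in passing to $\mathcal C''$ is at most $\epsilon+(d+1)\delta\le\eta/2$. So (13) gives (4).

*Step 7: the information check.* Suppose $\mathcal C$ includes C3, and let $|w|=1$. On $\mathcal C''$,
$$
\sum_t\xi_t(w)^2\ge w'Hw-\epsilon\ge1-\epsilon^{1/3}.
$$
This sum has mean $Q(w)$ and variance at most $\epsilon^2Q(w)$. Since $P(\mathcal C'')\ge\delta$, Chebyshev's inequality gives $Q(w)\ge1-\epsilon^{1/4}$.

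By (2), $\sum_t(E\xi_t(w))_+\le\kappa(w)$. Therefore
$$
Q(w)-\operatorname{Var}Y(w)=\sum_t(E\xi_t(w))^2\le\epsilon\{2\kappa(w)+|EY(w)|\}\lesssim\epsilon .
$$
With (9), this gives $\|A\|\lesssim\epsilon^{1/8}$. Since $a\lesssim1$, we get $E|\zeta-Z|\lesssim\epsilon^{1/16}$. We may thus replace $\zeta$ by $Z$ in (12) and (13), with error $\epsilon^{1/17}$. This gives (5) and completes the contradiction. ∎

### 7.3 Proof of Theorem 3.1 and Corollary 3.2

For every real $x$,
$$
e^{-a^2/2}P(a^2+\chi^2_2>x)\le P(\chi^2_2>x).
$$
Let $m=\max(p,2)$. Write $\chi^2_m$ as a sum of independent $\chi^2_{m-2}$ and $\chi^2_2$ variables, with $\chi^2_0=0$, and condition on the first. This gives
$$
e^{-a^2/2}P(a^2+\chi^2_p>x)\le e^{-a^2/2}P(a^2+\chi^2_m>x)\le P(\chi^2_m>x).
$$
The densities of $\chi_1,\chi_2,\dots$ are uniformly bounded. Hence (4) with $x=\sqrt c-\eta$ gives part (a), and (5) gives part (b).

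For the corollary, letting $x\to-\infty$ in (4) gives $e^{-a^2/2}\ge1-o(1)$. So $a\to0$, and (4) gives the first claim. For the second, apply part (b) to $[0,c]$ and $(c,\infty)$. ∎

### 7.4 Proof of Theorem 4.1

We construct a nonnegative variable with mean at most one that is large on $\mathcal A(\vartheta)\cap\{W\in\mathcal I\}$. The use of the heat equation follows the game-theoretic central limit theorem of Shafer and Vovk (2001); see also Koning and van Meer (2025). Here only convex combinations of likelihood ratios are used, because their conditional means may be less than one.

Constants depend only on $p$. We may assume that $\epsilon$ is small and that $\mathcal I\subset[0,\infty)$ is nonempty. Unmarked sums over $t$ run over $t>k$.

*Step 1: consequences of the check.* Put
$$
x_{tj}=\frac{X_t(Me_j)-X_t(-Me_j)}{2M},\qquad r_{tj}=\frac{X_t(Me_j)+X_t(-Me_j)}2 .
$$
On $\mathcal A(\vartheta)$, polarization gives $\sum_tX_t(v)X_t(w)=v'w+O(\epsilon)$. Hence $|x_t|=O(\epsilon/M)$ and
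$$
\sum_tx_t=\Delta+O(\epsilon/M),\quad\sum_tx_tx_t'=I+O(\epsilon/M^2),\quad\sum_tr_{tj}=-\tfrac12M^2+O(\epsilon),\quad\sum_tr_{tj}^2=O(\epsilon). \tag{14}
$$

*Step 2: a smooth target.* Let $\lambda=M/p$, and let $B$ be the shell of $x\in\mathbb R^p$ such that $||x|^2-w|\le\epsilon w$ for some $w\in\mathcal I$. Convolve $(\lambda\operatorname{dist}(x,B)-1)_+$ with a fixed smooth probability kernel, rescaled to the ball of radius $1/\lambda$. Call the result $\phi$, and put $f=e^{-\phi}$.

Then $f=1$ on $B$, $f\le\exp\{-(\lambda\operatorname{dist}(x,B)-2)_+\}$ and $|\nabla f|\le\lambda f$. Derivatives of order $j\le6$ are $O(\lambda^jf)$. The density of $\chi_p$ at $r$ is $O(1/(1+r))$, so
$$
Ef(Z)\le P(\chi^2_p\in\mathcal I)+O(\epsilon^{1/4}). \tag{15}
$$

For $\Gamma\succeq0$, let $F(x,\Gamma)=\log Ef(x+\Gamma^{1/2}Z)$. Then $|\nabla F|\le\lambda$, and the heat equation gives
$$
\partial_\Gamma F=\tfrac12(\nabla^2F+\nabla F\nabla F').
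$$
A derivative of $F$ of order $i$ in $x$ and $j$ in $\Gamma$, with $1\le i+j\le3$, is $O(\lambda^{i+2j})$.

*Step 3: a product of mixtures.* Put
$$
Y_t=\sum_{k<i\le t}x_i,\qquad\Gamma_t=(1+\epsilon)I-\sum_{k<i\le t}x_ix_i' .
$$
Let $a_t=\nabla F(Y_{t-1},\Gamma_{t-1})/\lambda$ when the arguments are finite and $\Gamma_{t-1}\succ0$, and let $a_t=0$ otherwise. On $\mathcal A(\vartheta)$, the first case always applies by (14). Define
$$
\mathcal K=\prod_{t>k}\frac1{2p}\sum_{j=1}^p\Big\{(1+a_{tj})e^{X_t(Me_j)}+(1-a_{tj})e^{X_t(-Me_j)}\Big\}.
$$
Both $D$ and $a_t$ are known before $y_t$ is observed, and $|a_{tj}|\le1$. Each factor is therefore nonnegative with conditional mean at most one. Thus $E_\vartheta\mathcal K\le1$.

*Step 4: its value on $\mathcal A(\vartheta)$.* Under the weights in the $t$-th factor, the first two moments of the exponents are
$$
m_t=\frac1p\sum_jr_{tj}+\lambda a_t'x_t,\qquad q_t=\frac1p\sum_j\big(r_{tj}^2+M^2x_{tj}^2+2Ma_{tj}r_{tj}x_{tj}\big).
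$$
The logarithm of the factor is $m_t+\frac12(q_t-m_t^2)+O(\max_v|X_t(v)|^3)$.

The cubic errors add up to $O(\epsilon M^2)$. By (14) and Cauchy–Schwarz, the cross terms add up to $O(M\sqrt\epsilon)$, and the terms $-M^2/2$ and $M^2/2$ cancel. Hence
$$
\log\mathcal K=\sum_t\{\lambda a_t'x_t-\tfrac12(\lambda a_t'x_t)^2\}+O(\epsilon^{1/4}).
$$

Consider $\tau\mapsto F(Y_{t-1}+\tau x_t,\ \Gamma_{t-1}-\tau^2x_tx_t')$ on $[0,1]$. Its first two derivatives at zero are $\lambda a_t'x_t$ and $-(\lambda a_t'x_t)^2$. Its third derivative is $O(\lambda^3|x_t|^3)$, and these bounds add up to $O(\epsilon M^2)$. Telescoping and using (14), we obtain
$$
\log\mathcal K=F(Y_n,\Gamma_n)-F(0,(1+\epsilon)I)+O(\epsilon^{1/4})=\log\frac{f(\Delta)}{Ef(Z)}+O(\epsilon^{1/4}).
$$
If also $W\in\mathcal I$, then $f(\Delta)=1$. Markov's inequality and (15) prove the first claim.

*Step 5: C1–C4 imply $\mathcal A(\vartheta)$ at every null point of $S$.* Take a second difference of the quadratic in C4 at $\vartheta$ and $\vartheta\pm u$, with $\|u\|_V=1/\epsilon$. This gives
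$$
(1-\epsilon^3)V^{-1}\preceq\tilde V^{-1}\preceq(1+\epsilon^3)V^{-1}. \tag{16}
$$
Also $D'\tilde V^{-1}D=I$ and $D'\tilde V^{-1}(\bar\vartheta-\vartheta)=\Delta$. Thus the points $\vartheta+Dv$ lie in $\Omega$. The four inequalities defining $\mathcal A(\vartheta)$ follow, in order, from C2, from C1 and C4, from C3 and (16), and from (16). The second claim now follows from (1). ∎

### 7.5 Proof of Corollary 4.2

Draw $\vartheta^*$ from $\pi^0$ and the data from $P_{\vartheta^*}$. Given the data, $\vartheta^*,\vartheta^{(1)},\dots,\vartheta^{(J)}$ are i.i.d. So the probability that $\mathcal A$ fails at $\vartheta^*$ and holds at all the draws is at most $1/(J+1)$.

Condition on $\vartheta^*$ lying in the set of mass $\omega$. The last bound becomes $1/(\omega(J+1))$, and Theorem 4.1 bounds the probability of $\mathcal A(\vartheta^*)\cap\{W\in\mathcal I\}$. Under this conditioning, the law of the data and draws is within $\epsilon$ of their law under $P_\vartheta$. ∎

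### 7.6 Proof of Theorem 5.1

Theorems 3.1 and 4.1 give the upper bounds. For the lower bounds, fix $\epsilon$, and take $k=0$ and the prior $N(0,I_d)$.

*Normal observations.* Let $y_t$ be i.i.d. $N(\vartheta,I_d)$ with true value $0$. Then $V=I/(n+1)$, and C4 holds with $\tilde V=V$. Moreover,
$$
S=\{\vartheta:(n+1)|\vartheta-\bar\vartheta|^2-|\vartheta|^2\le d\log(n+1)+2\log(1/\epsilon)\}. \tag{17}
$$
Almost surely,
$$
|\bar\vartheta|^2=O(\log\log n/n),\qquad\max_{t\le n}|y_t|^2=O(\log n),\qquad\Big\|\sum_ty_ty_t'-nI\Big\|=O(n^{2/3}).
$$
Hence $|\vartheta|^2=O(\log n/n)$ on $\Omega$. The function in C1 is $|\vartheta|^2/2$ plus a constant, and
$$
g_t(\vartheta_1)-g_t(\vartheta_2)=(\vartheta_1-\vartheta_2)'\{y_t-(\vartheta_1+\vartheta_2)/2\}.
$$
So C1–C4 hold for all large $n$, almost surely. Since $W$ converges in distribution to $\chi^2_p$, this gives rows 3 and 5, and row 2 for $p\ge2$.

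*Poisson observations.* For $p=1$, replace the first coordinate of $y_t$ by an independent Poisson count with mean $\theta^2/2$. Take the true values $\theta_0=\sqrt{c/n}$ and $\psi=0$.

With probability $e^{-c/2}$ all counts vanish. On this event $\bar\theta=0$, $V=I/(n+1)$ and $W=(n+1)c/n>c$. Formula (17) still holds, and each count contributes $-\theta^2/2$ to $g_t$. Thus C1 and C2 hold with conditional probability tending to one. This completes row 2.

*Optional stopping.* We use the device discussed by Anscombe (1954). In the normal model, the law of the iterated logarithm gives $W>c$ infinitely often. Hence the first sample size $N$ at which C1–C3 hold and $W>c$ is almost surely finite.

Replace all observations after $N$ by a fixed symbol, whatever the parameter. In this dependent model, C1–C3 hold and $W>c$ whenever $N\le n$. Letting $n\to\infty$ gives row 4. Treating the whole stopped sample as a single observation leaves C1 and $W$ unchanged, which gives row 1. ∎

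### 7.7 Proof of Proposition 5.2

Put $u=\sqrt n(\vartheta-\vartheta_0)$ and $z_n=n^{-1/2}\nabla\ell(\vartheta_0)$. Write $o^*$ for a term that is $O_P(n^{-b})$ for some $b>0$. By (i) and (ii), uniformly on $|u|\le\log^2n$,
$$
\ell(\vartheta)-\ell(\vartheta_0)=u'z_n-\tfrac12u'\mathcal Hu+o^*. \tag{18}
$$
For small $r$, with limiting probability arbitrarily close to one, the left side is at most $O_P(1)|u|-u'\mathcal Hu/4$ on $|\vartheta-\vartheta_0|\le r$. The same bound holds for the sum over $t>k$.

With (iii), this makes the region $|u|>\log^2n$ negligible in posterior moments of order at most two. Integrating (18), at sample sizes $n$ and $k$, gives
$$
\sqrt n(\bar\vartheta-\vartheta_0)=\mathcal H^{-1}z_n+o^*,\qquad nV=\mathcal H^{-1}+o^*,\qquad n\tilde V=\mathcal H^{-1}+o^* .
$$
It also gives $\int e^{\ell-\ell(\vartheta_0)}d\pi=n^{-d/2}e^{O_P(1)}$, and likewise at size $k$.

Consequently, with probability tending to one, all points of $S$ satisfy $\sum_{t>k}\{g_t(\vartheta)-g_t(\vartheta_0)\}\ge-d\log n$. The quadratic bound and (iii) then place $\Omega$ inside $|u|\le\log^2n$.

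On this set, the oscillations in C1 and in the second part of C4 are $o^*$. So are those in C2, since $\max_tG_t=O_P(n^{1/(2+a)})$. The oscillation of $\sum_{t\le k}g_t$ is
$$
O_P\{(k/n)^{1/2}\log^2n+(k/n)\log^4n\}=o^* .
$$
Finally,
$$
g_t(\vartheta_1)-g_t(\vartheta_2)=n^{-1/2}\nabla g_t(\vartheta_0)'(u_1-u_2)+O(G_t\log^4n/n).
$$
By (ii) and Cauchy–Schwarz, the discrepancy in C3 is $o^*$. All these terms are below $1/\log n$ with probability tending to one. ∎
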